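# Asynchronous Modified Policy Iteration with Gated Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an asynchronous policy iteration algorithm for finite discounted Markov decision problems that converges from every initial value function and policy. Like the single-sided algorithm of Singh and Gullapalli [9], it stores one value and one action per state, tests one candidate action at a time, and permits any order of updates in which every state-action pair recurs. Their theorem requires that no initial value exceed the optimal one. We strengthen it in three ways: 1) The initial condition is removed, with no additional variable and no randomization. 2) Convergence persists under unbounded delays and vanishing errors. 3) With $m$ actions and discount factor $\gamma$, the error shrinks by a factor $\epsilon$ within $O(m(1-\gamma)^{-2}\log(1/\epsilon))$ passes over the state-action pairs. For $m\ge3$ and $\gamma\ge0.95$ we prove a matching lower bound for a broad class of single-action algorithms with the same storage. The algorithm labels the dyadic rationals with actions, and lets a value fall past a point of the current grid only when the action labelling that point is tested.

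**Keywords:** Markov Decision Problems, Asynchronous, Global Convergence, Lower Bounds.

## 1 Introduction

The modified policy iteration method of Puterman and Shin [8] solves a Markovian decision process (MDP) by alternating policy improvement with partial policy evaluation. Williams and Baird [11] split both steps into local operations, each involving one state and at most one candidate action. They proved convergence under a monotonicity condition on the initial value-policy pair, and showed that the iterates can cycle without it. Singh and Gullapalli [9] weakened the condition to $V_0\le V^*$, where $V^*$ is the optimal value function, by forbidding values to decrease. For their asynchronous single-sided policy iteration (ASPI) algorithm this condition is also necessary, since an overestimate can never be corrected.

Other methods dispense with the initial condition, but each gives up a feature of ASPI. The algorithm of Bertsekas and Yu [4] converges from any start, even with delays, but its improvement step optimizes over all actions and it keeps a second value per state. Action-value methods [3, 5] can update one state-action pair at a time, but they store a number for every pair. The doubly-asynchronous value iteration of Tian, Young and Sutton [10] needs neither extra storage nor full maximization. However, its convergence from an arbitrary start is proved for randomly sampled updates, following an argument of [11], and its rate is proved only under the monotonicity condition.

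We show that none of these concessions is needed. We also determine, up to a constant factor, what it costs in speed to make none of them.

## 2 Markovian Decision Processes

Let $X$ be a finite set of states and $A=\{0,\dots,m-1\}$ the set of actions. Action $a$ in state $x$ pays $R^a(x)$ and leads to state $y$ with probability $P^a(x,y)$. The discount factor is $0\le\gamma<1$, and we write $\beta=1-\gamma$. The *look-ahead* of action $a$ under a value function $V$ is

$$Q^V(x,a)=R^a(x)+\gamma\sum_{y\in X}P^a(x,y)V(y).$$

With $Q^*=Q^{V^*}$, we have (see, e.g., [3])

$$V^*(x)=\max_{a\in A}Q^*(x,a),\qquad |Q^V(x,a)-Q^*(x,a)|\le\gamma\|V-V^*\|_\infty. \tag{1}$$

A stationary policy $\pi:X\to A$ is optimal exactly when $Q^*(x,\pi(x))=V^*(x)$ for all $x$.

We measure the error of an estimate $(V_k,\pi_k)$ by

$$e_k=\max_{x\in X}\ \max\Big\{|V_k(x)-V^*(x)|,\ \tfrac13\big(V^*(x)-Q^*(x,\pi_k(x))\big)\Big\}.$$

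Because $X\times A$ is finite, $e_k\to0$ implies both that $V_k\to V^*$ and that $\pi_k$ is optimal for all large $k$.

## 3 Asynchronous Policy Iteration

Each algorithm below applies a sequence of operators, called the *schedule*:

$$(V_{k+1},\pi_{k+1})=U_k(V_k,\pi_k),\qquad k=0,1,2,\dots \tag{2}$$

An operator with subscript $x$ can change only the value and the action stored at $x$.

### 3.1 Asynchronous Update Operators

We first label the dyadic rationals. Let $M$ be whichever of $m$ and $m+1$ is odd. For $z=n/2^j$, with $n$ an integer and $j\ge0$, let $\mathrm{res}(z)$ be the unique $r\in\{0,\dots,M-1\}$ with $2^jr\equiv n\pmod M$. This does not depend on how $z$ is written. The *key* of $z$ is the action

$$\mathrm{key}(z)=\mathrm{res}(z)\bmod m.$$

For $g>0$, let $\delta(g)$ be the largest number of the form $2^i$, $i\in\mathbb Z$, not exceeding $\beta g/(16M)$. Thus

$$\frac{\beta g}{32M}<\delta(g)\le\frac{\beta g}{16M}. \tag{3}$$

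For real $v$, let $z$ be the largest multiple of $\delta(g)$ with $z\le v$, and put

$$S_a(v,g)=\begin{cases}z-\delta(g)&\text{if }\mathrm{key}(z)=a,\\ z&\text{otherwise.}\end{cases}$$

So $S_a$ rounds down to a grid, and takes one further step if $a$ is the key of the point reached. By (3), $v-g<S_a(v,g)\le v$.

To define the operators, write

$$v=V_k(x),\qquad p=Q^{V_k}(x,\pi_k(x)),\qquad q=Q^{V_k}(x,a).$$

1. The single-sided evaluation operator $T_x$ of [9] sets $V_{k+1}(x)=\max(v,p)$ and keeps the action.

2. The single-action improvement operator $L_x^a$ of [9, 11] keeps the value, and adopts action $a$ if $q>p$.

3. The new *gated* improvement operator $G_x^a$ computes
$$w=\begin{cases}v&\text{if }v\le p,\\ S_a(v,\,v-p)&\text{if }v>p,\end{cases}$$
and sets
$$V_{k+1}(x)=\max(w,p,q),\qquad \pi_{k+1}(x)=\begin{cases}a&\text{if }q>p\text{ and }q\ge w,\\ \pi_k(x)&\text{otherwise.}\end{cases}$$

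We call $v-p$ the *gap*. When $q>p$ and $q\ge w$, we say that $a$ is *accepted*. If the gap is not positive, $G_x^a$ is simply $L_x^a$ followed by $T_x$.

### 3.2 Asynchronous Gated Policy Iteration (AGPI)

AGPI is iteration (2) with

$$U_k\in\{T_x\mid x\in X\}\cup\{G_x^a\mid x\in X,\ a\in A\}.$$

ASPI is the same iteration with $L_x^a$ in place of $G_x^a$. The two algorithms store the same variables and compute the same look-aheads. We place one condition on the schedule:

*A*) Every operator $G_x^a$ occurs infinitely often.

The operators $T_x$ may occur anywhere, or not at all. Put $k_0=0$, and let $k_n$ be the first time at which $U_{k_{n-1}},\dots,U_{k_n-1}$ includes every $G_x^a$. This stretch of the schedule is the $n$th *round*.

### 3.3 Convergence Results

The analysis rests on two properties of $S_a$. A value cannot fall far while any one action is withheld, and it falls steadily when all actions recur.

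**Lemma 1:** Let $\ell\in\mathbb R$, $\bar g>0$ and $c\in A$. There is a point $z^*\in(\ell-\beta\bar g/16,\ \ell]$ such that $S_a(v,g)\ge z^*$ whenever $v\ge z^*$, $0<g\le\bar g$ and $a\ne c$.

**Proof:** The interval $(\ell-M\delta(\bar g),\ell]$ contains $M$ consecutive multiples of $\delta(\bar g)$. Since 2 is invertible modulo $M$, their residues are distinct. One of them, $z^*$, therefore has key $c$, and it lies in the stated interval by (3).

If $g\le\bar g$, then $z^*$ is also a multiple of $\delta(g)$. Rounding $v\ge z^*$ down thus gives either $z\ge z^*+\delta(g)$ or $z=z^*$. In the first case $S_a(v,g)\ge z^*$. In the second, $S_a(v,g)=z^*$ because $a\ne c$.
Q.E.D.

**Lemma 2:** Let $v_{i+1}=S_{a_i}(v_i,g_i)$, where every $g_i\ge g>0$. If the sequence $\{a_i\}$ consists of $n+1$ consecutive blocks, each containing every action, then the total decrease is at least $n\,\delta(g)$.

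**Proof:** The values never increase, and after the first step they are multiples of $\delta(g)$. It suffices to show that every block after the first causes a strict decrease. Suppose that such a block starts at $v$, and that the value is still $v$ when the action $\mathrm{key}(v)$ occurs. Then either rounding lowers $v$, or rounding leaves it fixed and the further step is taken.
Q.E.D.

Define

$$\lambda=1-\beta/3,\qquad N=\lceil 64M/\beta\rceil+2.$$

**Theorem 1:** For every initial pair $(V_0,\pi_0)$ and every schedule satisfying condition *A*, the AGPI values converge to $V^*$, and $\pi_k$ is optimal for all large $k$. Moreover,

$$e_k\le\lambda^{\lfloor n/N\rfloor-1}\,e_0\qquad\text{for all }n\ge0\text{ and }k\ge k_n. \tag{4}$$

**Proof:** See Appendix A. The idea is as follows. Testing an optimal action lifts a value at least to that action's look-ahead. By Lemma 1, the value cannot then slip much below this level, however long the schedule withholds the action. An overestimated value or a poor action, on the other hand, produces a persistent gap. By Lemma 2, the value then falls until the overestimate is reduced or the action is replaced.

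The theorem extends to stale and inexact look-aheads. Suppose that the update at time $k$ reads its own $V_k(x)$ and $\pi_k(x)$ correctly, but that each look-ahead it uses is only within $\eta_k$ of the look-ahead under some vector $\tilde V$. Here $\tilde V(y)=V_\tau(y)$ for a time $\tau\in[\tau_k,k]$, which may depend on $y$ and on the look-ahead.

**Theorem 2:** Assume that condition *A* holds, that $\tau_k\to\infty$, and that $\{\eta_k\}$ is bounded. Then, from every initial pair,

$$\limsup_{k\to\infty}e_k\le\frac{3}{1-\gamma}\limsup_{k\to\infty}\eta_k.$$

In particular, if $\eta_k\to0$, then $V_k\to V^*$ and $\pi_k$ is eventually optimal.

**Proof:** See Appendix A.

Under the monotonicity condition of [11] the grid is never used, so the known rate for that case (cf. [9, 10]) is retained.

**Corollary 1:** In Theorem 1, suppose that $V_0(x)\le Q^{V_0}(x,\pi_0(x))$ for all $x$. Then $\|V_k-V^*\|_\infty\le\gamma^n\|V_0-V^*\|_\infty$ for $k\ge k_n$.

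**Proof:** When $v\le p$, each operator raises the value to the look-ahead of the action it leaves in place. No look-ahead decreases, so the hypothesis holds at every time. Hence $V_k$ is nondecreasing and $V_k\le V^{\pi_k}\le V^*$. Each round tests an optimal action at every state, which by (1) multiplies the value error by at most $\gamma$.
Q.E.D.

### 3.4 A Matching Lower Bound

The rate (4) is slower than that of Corollary 1 by a factor of order $m/\beta$. We show that redesigning the improvement operator cannot remove this factor. In this section look-aheads are exact and there are no delays.

Fix $\gamma$ and $A$. A *single-action rule* is a map $\Phi(v,b,a,p,q)=(v',b')$. Its arguments are the current value $v$, the current action $b$, the candidate action $a$, and the look-aheads $p$ and $q$ of $b$ and $a$. It returns the new value and action, subject to two requirements:

*R*1) $b'\in\{a,b\}$, and $b'=a$ whenever $q>p$ and $q\ge v$.

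*R*2) $v'\le\max(v,p,q)$, with equality if $v=p=q$.

No continuity is assumed, and a rule may lower the value by any amount. The operators $L_x^a$ and $G_x^a$ arise from such rules, as does the update of [10] with one sampled action.

Write $\Phi_x^a$ for the operator defined by $\Phi$. Call a schedule *fair* if every $T_x$ and every $\Phi_x^a$ occurs in it infinitely often. Call $\Phi$ *globally convergent* if $e_k\to0$ for every finite MDP with the given $\gamma$ and $A$, every initial pair, and every fair schedule.

**Theorem 3:** Let $m\ge3$ and $0.95\le\gamma<1$, and let $\Phi$ be a globally convergent single-action rule. Consider the MDP with one state $x$ and all payoffs zero, for which $V^*=0$. For every initial pair with $V_0>0$ there is a fair schedule, each round of which applies $T_x$ and every $\Phi_x^a$ once, such that

$$V_{k_n}\ge(1-8\beta^2)^{\lceil 9n/m\rceil}\,V_0\qquad\text{for all }n.$$

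**Proof:** See Appendix B. We show there that a faster rule must be able to lower a value substantially without seeing some action. We then build an MDP in which that descent is repeated forever.

**Corollary 2:** Let $m\ge3$, $0.95\le\gamma<1$ and $0<\epsilon\le1/2$. For the best globally convergent single-action rule, the worst-case number of rounds needed to ensure $e_k\le\epsilon e_0$ is

$$\Theta\!\left(\frac{m}{(1-\gamma)^2}\log\frac1\epsilon\right),$$

with absolute constants. AGPI attains this order.

**Proof:** By (4), $N(1+\lceil3\beta^{-1}\ln(1/\epsilon)\rceil)$ rounds suffice for AGPI. Since $-\ln(1-8\beta^2)\le9\beta^2$, Theorem 3 requires $9n/m+1\ge\ln(1/\epsilon)/(9\beta^2)$. The right side exceeds 30, so the additive 1 affects only the constant.
Q.E.D.

## 4 Discussion

AGPI reaches the conclusion of the ASPI theorem with no hypothesis on the initial pair and none on the frequency of evaluation steps. Four points bear on its scope.

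1. The position of a value on the grid does the work of a counter that waits for each action in turn, a device familiar from automata theory [6]. No digits are reserved for this purpose, and $T_x$ may overwrite the value at any time. The arithmetic must, however, resolve about $\log_2(32M/\beta)$ bits below the size of the gap.

2. Theorem 2 permits look-aheads computed from estimated payoffs and transition probabilities that converge to the true ones, as in Gullapalli and Barto [7]. Each update leaves the value between $p$ and $\max(v,p,q)$, so the values stay bounded and $\eta_k\to0$. Under ASPI, an overestimate caused by an early model error is permanent.

3. The proofs of Theorems 1 and 2 use nothing about $Q^V$ except (1). They therefore apply to any look-ahead satisfying (1), whether or not it is linear or monotone.

4. When $V_0\le V^*$ is known and computation is exact, ASPI has the better rate guarantee. That condition can be arranged by subtracting a large enough constant from all values (see [1]), which requires a global bound and a coordinated start. Theorem 3 does not cover such preprocessing. Nor does it cover algorithms that keep additional variables, randomize, or choose their own schedule.

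## A. Proofs of Theorems 1 and 2

We work in the setting of Theorem 2, which includes that of Theorem 1 by taking $\tau_k=k$ and $\eta_k=0$. The argument follows the nested-set pattern of Bertsekas and Tsitsiklis [2].

Put $\sigma=1-2\beta/3$, so that

$$\gamma+\beta/3=\sigma,\qquad \sigma+\beta/3=\lambda,\qquad \lambda+\beta/3=1,\qquad 2\lambda-\sigma=1.$$

For $E>0$, call an update *$E$-accurate* if each look-ahead it uses is within $\sigma E$ of the corresponding entry of $Q^*$. When a state $x$ is fixed, $v^*$ denotes $V^*(x)$ and $c$ denotes an action with $Q^*(x,c)=v^*$.

**Fact 1:** If $e_\tau\le E$ for $\tau_k\le\tau\le k$ and $\eta_k\le\beta E/3$, then update $k$ is $E$-accurate.

**Proof:** By (1), each look-ahead is in error by at most $\gamma E+\beta E/3=\sigma E$.
Q.E.D.

**Fact 2:** An $E$-accurate update at $x$ gives $V_{k+1}(x)\le\max(V_k(x),\,v^*+\sigma E)$. If it accepts $a$, then $Q^*(x,a)\ge V_{k+1}(x)-\sigma E$.

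**Proof:** Every look-ahead used is at most $v^*+\sigma E$, and $w\le v$. On acceptance, $V_{k+1}(x)=q$.
Q.E.D.

**Lemma 3:** Suppose that, for $s\le k<t$, we have $e_k\le E$ and update $k$ is $E$-accurate. If $\ell\le v^*-\sigma E$ and $V_s(x)\ge\ell$, then $V_t(x)>\ell-\beta E/3$.

**Proof:** At each update of $x$ in this period, the gap satisfies

$$v-p\le(v^*+E)-(v^*-3E-\sigma E)\le5E.$$

Take $z^*$ from Lemma 1 with $\bar g=5E$. Then $\ell-\beta E/3<z^*\le\ell\le V_s(x)$. Each operator at $x$ preserves the inequality $V(x)\ge z^*$:

- $T_x$ does not lower the value.
- $G_x^c$ leaves a value of at least $q\ge v^*-\sigma E\ge z^*$.
- For $a\ne c$, $G_x^a$ leaves a value of at least $w$. Either $w=v$, or $w\ge z^*$ by Lemma 1.

Q.E.D.

**Lemma 4:** If $e_0\le\lambda E$ and $\eta_k\le\beta E/3$ for all $k$, then $e_k\le E$ for all $k$.

**Proof:** Assume inductively that $e_0,\dots,e_k\le E$. By Fact 1, updates $0,\dots,k$ are $E$-accurate. Let $x$ be the state updated at time $k$.

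Fact 2 gives $V_{k+1}(x)\le v^*+E$. Lemma 3, with $s=0$ and $\ell=v^*-\lambda E$, gives $V_{k+1}(x)>v^*-E$. If an action $a$ is accepted, Fact 2 then gives $Q^*(x,a)\ge v^*-2E$. Otherwise the action is unchanged. Hence $e_{k+1}\le E$.
Q.E.D.

**Lemma 5:** Suppose that, for all $k\ge k_j$, we have $e_k\le E$ and update $k$ is $E$-accurate. Then $e_k\le\lambda E$ for all $k\ge k_{j+N}$.

**Proof:** Fix a state $x$ and a time $t\ge k_{j+N}$.

*Lower bound on the value.* Round $j+1$ contains $G_x^c$, which leaves a value of at least $v^*-\sigma E$. Lemma 3, with $\ell=v^*-\sigma E$, gives

$$V_k(x)>v^*-\lambda E\qquad\text{for all }k\ge k_{j+1}. \tag{5}$$

*Upper bound on the value.* Suppose that $V_t(x)>v^*+\lambda E$. By Fact 2, the same inequality holds at all times from $k_j$ to $t$. Throughout this period the look-aheads at $x$ are at most $v^*+\sigma E$. So $T_x$ has no effect, while each $G_x^a$ has a gap $g>\beta E/3$ and produces the value $S_a(v,g)$. By Lemma 2 and (3), the value falls by at least

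$$(N-1)\,\delta(\beta E/3)>\frac{64M}{\beta}\cdot\frac{\beta^2E}{96M}=\frac{2\beta E}{3}.$$

This is impossible, since the value stays in $(v^*+\lambda E,\ v^*+E]$, an interval of length $\beta E/3$.

*The action.* Call $b$ *poor* if $Q^*(x,b)<v^*-3\lambda E$. By (5) and Fact 2, no poor action is accepted at $x$ from time $k_{j+1}$ on.

Suppose that $\pi_t(x)$ is poor. Then nothing was accepted at $x$ between times $k_{j+1}$ and $t$, and this same action was held throughout. By (5), every gap at $x$ in that period satisfies

$$v-p>(v^*-\lambda E)-(v^*-3\lambda E+\sigma E)=E.$$

Thus $T_x$ has no effect. At each $G_x^a$ we have $w=S_a(v,v-p)>p$. Since $a$ is not accepted, $q<w$, and the new value is $w$. The period contains $N-1$ rounds, so by Lemma 2 and (3) the value falls by at least

$$(N-2)\,\delta(E)>\frac{64M}{\beta}\cdot\frac{\beta E}{32M}=2E.$$

This contradicts $|V_k(x)-v^*|\le E$.

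The three bounds hold at every state, so $e_t\le\lambda E$.
Q.E.D.

**Proof of Theorem 1:** Take any $E>e_0/\lambda$. By Lemma 4, $e_k\le E$ for all $k$. Suppose that $e_k\le\lambda^iE$ for all $k\ge k_{iN}$. By Fact 1, every update from time $k_{iN}$ on is $\lambda^iE$-accurate. Lemma 5 then gives $e_k\le\lambda^{i+1}E$ for all $k\ge k_{(i+1)N}$.

By induction, $e_k\le\lambda^{\lfloor n/N\rfloor}E$ for $k\ge k_n$. Letting $E$ decrease to $e_0/\lambda$ proves (4), and hence $e_k\to0$.
Q.E.D.

**Proof of Theorem 2:** Lemma 4, applied with a large $E$, shows that $\bar e=\limsup e_k$ is finite. Suppose that $\bar e>(3/\beta)\limsup\eta_k$, and choose $E$ with $\bar e<E<\bar e/\lambda$.

For all large $k$ we have $e_k\le E$ and $\eta_k\le\beta E/3$. Since $\tau_k\to\infty$, Fact 1 shows that all sufficiently late updates are $E$-accurate. Lemma 5 now gives $\bar e\le\lambda E<\bar e$, a contradiction.
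Q.E.D.

## B. Proof of Theorem 3

Throughout this appendix, $m$, $\gamma$ and $\Phi$ satisfy the hypotheses of Theorem 3.

**Lemma 6:** In any MDP, let $y$ be a state with no transition to itself. Let $Q_a$, $a\in A$, be its current look-aheads, and let $\hat Q=\max_aQ_a$. For each $\xi>0$ there is a finite sequence of operators at $y$, including $T_y$ and every $\Phi_y^a$, after which

$$Q_{\pi(y)}=\hat Q\qquad\text{and}\qquad \hat Q\le V(y)\le\hat Q+\xi.$$

If $V(y)\le\hat Q$ beforehand, then $V(y)=\hat Q$ afterwards.

**Proof:** The numbers $Q_a$ stay fixed while only $y$ is updated. Consider an auxiliary two-state MDP in which action $a$ at $y$ pays $Q_a$ and leads to an absorbing state with zero payoffs. Give the absorbing state the value 0, which it keeps by *R*2. The operators at $y$ then act identically in the two MDPs.

Run a cyclic schedule of all operators in the auxiliary MDP, starting from the given value and action at $y$. By global convergence, after enough cycles $\pi(y)$ is a maximizer and $V(y)\le\hat Q+\xi$. One more $T_y$ ensures $V(y)\ge\hat Q$. The operators applied at $y$ form the required sequence. Finally, by *R*2, a value that starts at or below $\hat Q$ never exceeds it.
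Q.E.D.

We call such a sequence *settling* $y$ with tolerance $\xi$.

A *chain avoiding $c$* is a list of $K\ge1$ evaluations of the rule,

$$\Phi(v_i,b_i,a_i,p_i,p_i)=(v_i',b_i'),\qquad i=1,\dots,K,$$

in which no $a_i$ or $b_i$ equals $c$, and $v_{i+1}\ge v_i'$ for $i<K$. A chain need not be a trajectory, since between evaluations the value may rise and the action may change.

The next lemma limits how far a chain can descend. As in the counterexamples of Williams and Baird [11], its proof keeps high and low values circulating around a loop. Here the loop also drives a network that supplies prescribed look-aheads to the rule.

**Lemma 7:** Consider a chain avoiding $c$ with $K\le m^2/3$. Write $v=v_1$, and suppose that $v-W\le p_i<v_i\le v$ for all $i$. Then

$$v-v_K'\le\frac{1-\gamma^3}{\gamma^8}\,W.$$

**Proof:** Suppose not, and put $u=v_K'$. We can then choose $D$ with

$$\frac{W}{\gamma^5}<D<\frac{\gamma^3(v-u)}{1-\gamma^3}.$$

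Define

$$h=v+D,\qquad \mu=v-\gamma^5D,\qquad \nu=(1-\gamma^3)h+\gamma^3u.$$

The bounds on $D$ give $\mu<v-W$ and $\nu<v$. Choose $\xi>0$ so small that

$$\mu+4\xi<v-W,\qquad \nu+2\xi<v,\qquad \gamma u+\xi\le\gamma h,$$

and choose $t_0$ with $\max(v-W,\ \nu+2\xi)<t_0<v$. Settling will have tolerance $\xi$ unless stated otherwise.

*The MDP.* All transitions are deterministic, and all payoffs not specified are zero.

- At a central state $x$, action $c$ pays $(1-\gamma^3)h$ and leads to $y_2$. Every action takes $y_2$ to $y_1$, and $y_1$ to $x$.
- Each action $a\ne c$ takes $x$ to the root of a separate tree, called tree $a$. The $m$ actions at the root lead to $m$ middle states. The $m$ actions at each middle state lead to $m$ leaves of its own. So each tree has $m^2$ leaves.
- Each leaf $f$ has a *level* $t_f\in[v-W,v]$, assigned below, and a private state $s_f$. Every action at $f$ pays $R_f=(t_f-\gamma^5h)/\gamma^3$ and leads to $s_f$. Every action takes $s_f$ to $x$.

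No state has a transition to itself, so Lemma 6 applies everywhere.

*Signals.* Define the *signal* of a root, a middle state and a leaf to be its value multiplied by $\gamma$, $\gamma^2$ and $\gamma^3$, respectively. Define the signal of $s_f$ to be $\gamma^3R_f+\gamma^4V(s_f)$. The signal of the root of tree $a$ equals $Q^V(x,a)$.

The *target* of a tree state is the largest signal among its successors. The target of $s_f$ is $t_f-\gamma^5(h-V(x))$. By Lemma 6, settling any of these states leaves its signal at most $\xi$ above its target. The signal equals the target if it did not exceed the target beforehand.

Call a tree *quiet* if the signals of its leaves, middle states and root are at most $\mu+2\xi$, $\mu+3\xi$ and $\mu+4\xi$, respectively. Call a leaf $f$ *charged* if $V(s_f)=\gamma h$, that is, if $s_f$ has signal $t_f$.

*Pulses.* Let $f$ be a charged leaf of a quiet tree $a$. To *start a pulse*, settle $f$, then its parent, then the root. Since $t_f>\mu+4\xi$, each of their signals becomes exactly $t_f$. Hence $Q^V(x,a)=t_f$ until the tree is next updated.

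To *end the pulse*, at a time when $V(x)\le v$, settle $s_f$, $f$, the parent and the root, in that order. The target of $s_f$ is at most $v-\gamma^5D=\mu$, so the tree becomes quiet again. The signal of $s_f$ is now below $t_f$, so $V(s_f)<\gamma h$. No other leaf loses its charge.

*The schedule.* Call a value-policy pair *ready* if all trees are quiet, all leaves are charged, and

$$V(x)=h,\qquad V(y_1)=\gamma h,\qquad Q^V(x,c)\le\nu+2\xi.$$

A ready pair exists, because $y_2$ and the tree states can be given arbitrarily low initial values. From any ready pair, proceed as follows, using a fresh leaf for every pulse.

1. Start a pulse of level $t_0$ in tree $b_1$. Action $b_1$ now has the unique largest look-ahead at $x$. Settle $x$ with tolerance $v-t_0$, so that $\pi(x)=b_1$ and $V(x)\le v$. End the pulse.

2. For $i=1,\dots,K$, carry out (a)–(c) below. Pulses are started just before the operator that uses them and ended just after it. On entering stage $i$ we have $V(x)\le v_i$ and $\pi(x)\ne c$.

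   (a) If $\pi(x)\ne b_i$, use a pulse of level $p_i$ in tree $\pi(x)$ and one of level $v_i$ in tree $b_i$, and apply $\Phi_x^{b_i}$. By *R*1 the action becomes $b_i$. By *R*2 the value remains at most $v_i$.

   (b) Use a pulse of level $v_i$ in tree $b_i$, and apply $T_x$. Now $V(x)=v_i$.

   (c) Use pulses of level $p_i$ in trees $b_i$ and $a_i$ (a single pulse if $a_i=b_i$), and apply $\Phi_x^{a_i}$. The value and action become $v_i'$ and $b_i'$.

   By *R*1 and *R*2, $b_i'\ne c$ and $v_i'\le v_i$. Thus $V(x)\le v$ whenever a pulse is ended. For $i<K$, the entry conditions for the next stage hold because $v_i'\le v_{i+1}$. After stage $K$ we have $V(x)=u$.

3. Start and end a pulse at each leaf not yet used, one leaf at a time.

4. Settle the following states in order:
   - $y_2$, whose value is below $\gamma^2h$ because $Q^V(x,c)<h$. This gives $V(y_2)=\gamma^2h$ and $Q^V(x,c)=h$.
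   - $y_1$, giving $V(y_1)\le\gamma u+\xi\le\gamma h$.
   - $x$, whose largest look-ahead is $h$. This gives $V(x)=h$.
   - $y_2$, giving $V(y_2)\le\gamma^2u+2\xi$, and hence $Q^V(x,c)\le\nu+2\xi$.
   - $y_1$ and every $s_f$, giving each of them the value $\gamma h$.

The action held on entering stage $i$ is $b_1$ if $i=1$, and $b_{i-1}'$ otherwise. The pulses needed in steps 1 and 2 are therefore determined in advance by the chain and $t_0$. Since (a) is skipped for $i=1$, each tree supplies at most $3K\le m^2$ of them. Assign the required levels to distinct leaves, and give all remaining leaves the level $v$.

After step 4 the pair is ready again, and every state has been settled at least once. Repeating steps 1–4 therefore gives a fair schedule. Under it, $V(x)$ takes each of the distinct values $h$ and $u$ infinitely often. This contradicts global convergence.
Q.E.D.

From now on put $\theta=8\beta^2$, so that $\theta\le0.02$.

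**Lemma 8:** Consider a chain avoiding some action, with $K\le m^2/3$ and $v_1>0$. If $v_i\le v_1$ and $p_i=\gamma v_i$ for all $i$, then $v_K'\ge(1-\theta)v_1$.

**Proof:** Otherwise, cut the chain at the first evaluation whose output value is below $(1-\theta)v_1$. In the shortened chain every $v_i$ lies in $[(1-\theta)v_1,\ v_1]$. Lemma 7 applies with

$$W=(1-\gamma(1-\theta))\,v_1\le(\beta+\theta)\,v_1\le1.4\,\beta v_1.$$

Since $1-\gamma^3\le3\beta$ and $\gamma^8>0.66$, the descent is at most $(4.2/0.66)\beta^2v_1<\theta v_1$. This is a contradiction.
Q.E.D.

**Proof of Theorem 3:** In the one-state MDP, every look-ahead equals $\gamma v$, where $v$ is the current value. A single application of $\Phi_x^a$ involves at most two actions, so it is a chain avoiding a third. By Lemma 8 and *R*2, it takes any $v>0$ into $[(1-\theta)v,\ v]$. Along every schedule, then, the value is positive and nonincreasing, and $T_x$ has no effect. For $m=3$ this already gives the required bound $(1-\theta)^{3n}V_0$.

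Let $m\ge4$, and suppose that a round begins with value $v$ and action $b$. For each $c\ne b$, let *run $c$* be the sequence that applies all the operators $\Phi_x^a$ with $a\ne c$, in increasing order of $a$. Let $w_c$ be the value it would produce from $(v,b)$. By *R*1, run $c$ never holds action $c$, so its evaluations form a chain avoiding $c$.

Choose $\hat c\ne b$ to maximize $w_c$. Let the actual round consist of $T_x$, then run $\hat c$, then $\Phi_x^{\hat c}$. Let $\hat b$ be the action held just before this last operator.

Now take any $c\notin\{b,\hat b,\hat c\}$. Run $c$ ends at $w_c\le w_{\hat c}$. The last evaluation of the actual round starts at $w_{\hat c}$ and involves only $\hat b$ and $\hat c$. Appending it to run $c$ therefore gives a chain of length $m$ avoiding $c$. This chain starts at $v$, ends at the value produced by the actual round, and never exceeds $v$. Thus each round provides such a chain for all but at most three actions.

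Put $J=\lfloor(m-1)/3\rfloor$. Since $3J<m$, for any $J$ consecutive rounds some action $c$ has such a chain in all of them. Joining these chains gives a chain avoiding $c$, of length $Jm\le m^2/3$, which satisfies the hypotheses of Lemma 8. Hence $J$ rounds multiply the value by at least $1-\theta$. As the value is nonincreasing and $J\ge m/9$,

$$V_{k_n}\ge(1-\theta)^{\lceil n/J\rceil}V_0\ge(1-\theta)^{\lceil9n/m\rceil}V_0.$$

Q.E.D.

## References

[1] D.P. Bertsekas. Multiagent value iteration algorithms in dynamic programming and reinforcement learning. arXiv:2005.01627, 2020.

[2] D.P. Bertsekas and J.N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods.* Prentice-Hall, 1989.

[3] D.P. Bertsekas and J.N. Tsitsiklis. *Neuro-Dynamic Programming.* Athena Scientific, 1996.

[4] D.P. Bertsekas and H. Yu. Distributed asynchronous policy iteration in dynamic programming. In *Proceedings of the Allerton Conference on Communication, Control, and Computing*, 2010.

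[5] D.P. Bertsekas and H. Yu. Q-learning and enhanced policy iteration in discounted dynamic programming. *Mathematics of Operations Research*, 37(1):66–94, 2012.

[6] Y. Choueka. Theories of automata on ω-tapes: A simplified approach. *Journal of Computer and System Sciences*, 8(2):117–141, 1974.

[7] V. Gullapalli and A.G. Barto. Convergence of indirect adaptive asynchronous value iteration algorithms. In *Advances in Neural Information Processing Systems 6*, pages 695–702, 1994.

[8] M.L. Puterman and M.C. Shin. Modified policy iteration algorithms for discounted Markov decision problems. *Management Science*, 24(11), 1978.

[9] S.P. Singh and V. Gullapalli. Asynchronous modified policy iteration with single-sided updates. Manuscript, December 1993.

[10] T. Tian, K. Young, and R.S. Sutton. Doubly-asynchronous value iteration: Making value iteration asynchronous in actions. In *Advances in Neural Information Processing Systems 35*, 2022. arXiv:2207.01613.

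[11] R.J. Williams and L.C. Baird. Analysis of some incremental variants of policy iteration: First steps toward understanding actor-critic learning systems. Technical Report NU-CCS-93-11, Northeastern University, 1993.
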